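# Gaussian Splitting of Particles in Wasserstein Gradient Flows with Linear Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized Wasserstein gradient flow approximates the particle dynamics of a gradient flow by push-forward maps. We determine these dynamics down to the initial time for the heat equation started from any probability measure $\mu$ on $\mathbb R^d$. We do the same for Fokker–Planck and aggregation–diffusion equations with smooth semiconvex potentials, under growth and moment conditions. For $\mu$-almost every $x$, the trajectories leaving $x$ are labelled, up to a null set, by a standard Gaussian vector of some integer dimension $k(x)$. As $t\to0$, two of them separate like $\sqrt{2t}$ times the distance between their labels. No density, doubling or regularity property of $\mu$ is assumed. Under the same growth and moment conditions, we classify all exact flows of maps with a given initial map. We also show that maps with vanishing residual and convergent initial data converge to a function of the initial map if and only if $k=0$ almost everywhere. The proof rests on a second-order monotonicity formula for the flow map of the heat equation.

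## 1. Introduction

Wasserstein gradient flows (WGFs) describe many diffusion equations as the steepest descent of an energy [10, 19]. They also come with deterministic particle dynamics, which sampling-based solvers compute. In the parameterized WGF (PWGF) of Jin, Liu, Wu, Ye and Zhou [9], a map $T_\theta$ pushes a reference measure $\lambda$ to the solution, and
$$\frac{d\theta}{dt}=-\widehat G(\theta)^\dagger\nabla_\theta \mathcal F(T_{\theta\sharp}\lambda),\qquad \widehat G(\theta)=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\lambda. \tag{1.1}$$
Thus $T_\theta$ moves by the $L^2(\lambda)$ projection of the particle velocity.

The method presupposes an exact flow of maps to approximate. The comparison with that flow in [9] uses a Lipschitz assumption which excludes the entropy. Its authors start from the identity map, suggest doing so even when only samples are available, and replace a Dirac datum by the solution at a positive time. This leaves open what is being approximated for a general initial measure.

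In this paper we consider the energy
$$\mathcal F(\rho)=\int\rho\log\rho+\int V\rho+\frac12\iint J(x-y)\rho(x)\rho(y)\,dx\,dy.$$
Its WGF and particle dynamics are
$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v_t=-\nabla(\log\rho_t+V+J*\rho_t),\qquad \rho_0=\mu, \tag{1.2}$$
$$\frac{d}{dt}X_t=v_t(X_t). \tag{1.3}$$
The velocity is smooth in space for $t>0$, but it may be singular at $t=0$, so the mass starting at one point may split. For the heat equation with $\mu=\delta_0$, the trajectories are $X_t=\sqrt{2t}\,\xi$ with $\xi$ standard Gaussian. For an irregular measure one could also imagine finitely many branches, a fractal family of branches, or separation at an anomalous rate.

Our goal is to show that, almost everywhere, none of these occurs. The results are as follows.

1. The trajectories leaving a typical point $x$ form a standard Gaussian space of integer dimension $k(x)$, and $k$ does not depend on $V$ or $J$ (Theorem 3.3). This holds for every $\mu$ when $V=J=0$, and under Assumption 1 otherwise.
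2. For the heat equation, $k$ counts the directions in which the linearized flow expands at the maximal rate. If the datum is smoothed by a small Gaussian noise, the flow keeps exactly $k(x)$ linear coordinates of that noise in the limit (Theorem 3.4).
3. The flow map of the heat equation obeys a second-order monotonicity formula. This bounds its Hessian in $L^2$ independently of $\mu$ (Theorem 3.5).
4. Under Assumption 1, we describe all exact flows of maps and the limits of approximate ones (Theorem 4.1).

## 2. Related work

Error bounds for parameterized flows in terms of a projection residual appear in [9, 16]. Consistency in one dimension is studied in [23], and a conditional convergence result for a related scheme is given in [14]. The gradient flow on maps was constructed by Evans, Savin and Gangbo [6] and by Ambrosio, Lisini and Savaré [2], for initial data with a density. Section 4 uses an idea from [2]: convergence of the kinetic energy identifies the limiting trajectories.

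In generative modeling, (1.3) is called the probability flow ODE [20]. Wan, Wang, Mishne and Wang [21] proved that its trajectories converge as $t\to0$, under assumptions that cover data on submanifolds. Liu and Zuazua [15] obtained almost everywhere convergence from a length estimate, which we reuse. Mena, Kuchibhotla and Wasserman [17] studied well-posedness of rectified flows under assumptions on the densities. Cont [4, 5] gave sufficient conditions for a flow, and showed that singular data can obstruct a regular Lagrangian flow from time zero. In contrast to these works, we identify the conditional law of a trajectory given its starting point, with no regularity assumption on $\mu$. The analogous question of mass splitting for optimal plans is treated by Gigli [7] and Aussedat [3].

The first-order contraction that we use is Hamilton's matrix Harnack inequality [8]. The use of such Hessian bounds to control transport maps goes back to Kim and Milman [12]; see also [13]. We view the flow as parallel transport along a family of subspaces, in the sense of Kato [11], and these subspaces evolve as in Oja's flow [18]. The new ingredients are the second identity of Theorem 3.5 and the two-particle estimate of Lemma 3.7.

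## 3. Particle-level structure of the gradient flow

We work on the time interval $[0,1]$. We write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, $\gamma=\gamma_d$, and $W$ for the Wasserstein-2 distance. Matrices and tensors carry the Hilbert–Schmidt norm. A *trajectory* is a solution of (1.3) on $(0,1]$.

### 3.1. Background and main results

**Assumption 1.** The functions $V$ and $J$ are smooth and bounded below. For some $p\ge2$,
$$\nabla^2V\ge-CI,\qquad |\nabla V(x)|\le C(1+|x|^{p-1}),\qquad \int|x|^p\,d\mu<\infty.$$
The kernel $J$ is even, and its derivatives of each order at least two are bounded.

This covers the Styblinski–Tang potential used in [9]. Under Assumption 1, $\mathcal F$ is $(-L)$-convex along generalized geodesics for some $L\ge0$. Its gradient flow from $\mu$ exists, is unique, and solves (1.2) with tangent velocity $v$ [1, Chapter 11]. For $t>0$ the density is positive and smooth in space, and its $p$-th moments are bounded on $[0,1]$.

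**Definition 3.1.** Let $\lambda$ be a probability measure on a Euclidean space. A *curve of maps* is a curve $T\in C([0,1];L^2(\lambda;\mathbb R^d))$ that is $H^1$ on each $[s,1]$ with $s>0$. We require that, for almost every $t$, the measure $\rho^T_t=T_{t\sharp}\lambda$ has finite energy and $w_t=\nabla\frac{\delta\mathcal F}{\delta\rho}(\rho^T_t)\in L^2(\rho_t^T)$. The *residual* of $T$ is
$$\delta(T)=\int_0^1\|r_t\|_{L^2(\lambda)}^2\,dt,\qquad r_t=\partial_tT_t+w_t\circ T_t.$$
The curve is *exact* if $\delta(T)=0$.

For a solution of (1.1), $\delta(T)$ is at most the projection error $\delta_0$ of [9].

**Lemma 3.2.** *Let Assumption 1 hold, let $\delta=\delta(T)\le1$, and let $\|T_0\|_{L^p}\le M$. There is $C=C(V,J,\mu,M)$ such that, for $0\le s<t\le1$ and every $\nu$ with finite second moment,*
$$W(\rho^T_t,\rho_t)\le C\big(W(\rho_0^T,\mu)+\sqrt\delta\big), \tag{3.1}$$
$$\mathcal F(\rho^T_t)\le\mathcal F(\nu)+C\delta+C\,\frac{W^2(\rho^T_s,\nu)}{t-s}, \tag{3.2}$$
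$$\int_t^1\|\partial_tT\|^2\le C\log\frac2t,\qquad \int_0^t\|\partial_tT\|\le C\sqrt{t\log\frac2t}. \tag{3.3}$$
*The bounds (3.3) also hold with $\|v_t\|_{L^2(\rho_t)}$ in place of $\|\partial_tT\|$.*

*Proof.* The chain rule and the subdifferential inequality [1, Sections 8.4 and 10.1] give, for almost every $t$,
$$\frac d{dt}\mathcal F(\rho_t^T)=-\|\partial_tT\|^2+\langle r_t,\partial_tT\rangle, \tag{3.4}$$
$$\frac12\frac d{dt}W^2\le\mathcal F(\nu)-\mathcal F(\rho^T_t)+\frac L2W^2+\|r_t\|W,\qquad W=W(\rho^T_t,\nu). \tag{3.5}$$
The curve $\rho_t$ satisfies the same relations with $r=0$. Adding the two versions of (3.5) and applying Grönwall's inequality gives (3.1).

By (3.4), the energy on $(s,t]$ is at least $\mathcal F(\rho^T_t)-\delta$. Insert this in (3.5), and use $2\|r\|W\le(t-s)\|r\|^2+W^2/(t-s)$. Grönwall's inequality on $[s,t]$ then gives (3.2).

Now take $s=0$ and $\nu=\rho_0^T*N(0,tI)$. This yields $\mathcal F(\rho^T_t)\le C\log(2/t)$. The energy at time $1$ is bounded below because (3.1) bounds the second moment. Hence (3.4) gives the first bound in (3.3). The second follows by summing over dyadic intervals. The argument for $v$ is identical. ∎

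Since $v$ is locally Lipschitz in space for $t>0$, there is a unique law $\eta$ on trajectories with marginals $\rho_t$ [1, Proposition 8.1.8]. By (3.3), almost every trajectory has finite length. It therefore has a limit $X_0$ as $t\to0$, and $X_0$ has law $\mu$. When $V=J=0$, the same holds without moment assumptions by (3.8) below. Let $\eta_x$ be the conditional law of $X$ given $X_0=x$.

**Theorem 3.3 (Gaussian splitting).** *Suppose that Assumption 1 holds, or that $V=J=0$ and $\mu$ is any probability measure. There is a Borel function $k:\mathbb R^d\to\{0,\dots,d\}$, depending only on $\mu$, with the following property. On a set of full measure for $\mu(dx)\gamma_{k(x)}(d\xi)$ there is a Borel family of trajectories $\mathcal T(x,\xi)$ such that*
$$\mathcal T_0(x,\xi)=x,\qquad \eta_x=\mathcal T(x,\cdot)_\sharp\gamma_{k(x)},\qquad \lim_{t\to0}\frac{|\mathcal T_t(x,\xi)-\mathcal T_t(x,\xi')|}{\sqrt{2t}}=|\xi-\xi'|. \tag{3.6}$$

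For the heat equation we can say more. Let $\Phi_{s,t}$ denote its flow map from time $s>0$ to time $t\ge s$.

**Theorem 3.4.** *Let $V=J=0$, let $\mu$ be any probability measure, and let $0<t\le1$.*

*(i) For $\mu$-almost every $x$, the family $\mathcal T(x,\cdot)$ can be defined on all of $\mathbb R^{k(x)}$ so that (3.6) holds. It is then unique up to an orthogonal change of $\xi$, and $\mathcal T_t(x,\cdot)$ is $\sqrt{2t}$-Lipschitz.*

*(ii) For $\eta$-almost every $X$, exactly $k(X_0)$ singular values of $\sqrt{s/t}\,\nabla\Phi_{s,t}(X_s)$ have a nonzero limit as $s\to0$. The others tend to zero.*

*(iii) Let $O$ range over the $k(x)\times d$ matrices with orthonormal rows. As $s\to0$,*
$$\inf_O\int\big|\Phi_{s,t}(x+\sqrt{2s}\,u)-\mathcal T_t(x,Ou)\big|^2\,d\gamma(u)\longrightarrow0\quad\text{in $\mu$-probability}.$$

### 3.2. The heat flow on a reference space

In Sections 3.2–3.4 we take $V=J=0$. Put $\sigma=\sqrt{2t}=e^{-\tau}$, so that $t\to0$ means $\tau\to\infty$. Write $Y_\tau=X_t$ and $Y_\infty=X_0$. A dot denotes $\partial_\tau$.

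We pull the dynamics back to the fixed reference space
$$(x,u)\sim\mu\otimes\gamma,\qquad y_\tau=x+\sigma u\sim\rho_t.$$
Norms and inner products now refer to $L^2(\mu\otimes\gamma)$. The symbol $D$ denotes differentiation in $u$, and a bar denotes the average in $u$. We use three further objects:

- the subspace $\mathcal H_\tau$ of functions of $y_\tau$;
- the projection $Q_\tau$ onto its orthogonal complement;
- the Ornstein–Uhlenbeck operator $\mathcal N=-\Delta_u+u\cdot D$.

Set $m_\tau(y)=\mathbb E[x\mid y_\tau=y]$ and $\phi_\tau=\log(\sigma^d\rho_t(y_\tau))+|u|^2/2$. Direct differentiation gives
$$\zeta_\tau:=D\phi_\tau=\frac{m_\tau(y_\tau)-x}{\sigma}=Q_\tau u,\qquad \Sigma_\tau:=D\zeta_\tau=\mathbb E[\zeta_\tau\zeta_\tau^\top\mid y_\tau],\qquad \dot\phi=\mathcal N\phi-|\zeta|^2. \tag{3.7}$$
Equation (1.3) becomes $\dot Y=m_\tau(Y)-Y$. Jensen's inequality gives
$$|m_\tau(y)-y|^2\le-4\sigma^2\log\int e^{-|x-y|^2/2\sigma^2}d\mu(x).$$
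So this vector field grows at most linearly, and its flow consists of diffeomorphisms. Moreover $\|m_\tau(y_\tau)-y_\tau\|\le\sqrt d\,\sigma$, and hence
$$\Big\|\int_\tau^\infty|\dot Y|\Big\|_{L^2(\eta)}\le\sqrt d\,e^{-\tau}. \tag{3.8}$$

Let $Y^\tau=Y^\tau(x,u)$ be the trajectory that passes through $y_\tau$ at time $\tau$. It has law $\eta$. For $a\le\tau$, define the rescaled flow map and its derivative by
$$F_{a,\tau}(x,u)=e^a(Y_a^\tau-x),\qquad K_{a,\tau}=DF_{a,\tau}\in\mathcal H_\tau.$$
In the coordinate $u$, trajectories solve $\dot u=\zeta_\tau(x,u)$, and $F_{a,\tau}$ is constant along them. Therefore
$$\dot F=-K\zeta,\qquad \dot K=-K\Sigma-DK[\zeta],\qquad F_{a,a}=u. \tag{3.9}$$
Along a trajectory, $\frac d{d\tau}K=-K\Sigma$, so $KK^\top$ decreases from $I$. In particular, $F_{a,\tau}(x,\cdot)$ is 1-Lipschitz. Also $\|F_{a,\tau}\|\le2\sqrt d$ by (3.8).

All derivatives of $F$ in $(\tau,u)$ belong to every $L^q$ with $q<\infty$, locally uniformly in $\tau$. To see this, note that the tensors $D^n\zeta$ are, up to sign, conditional cumulants of $u$ given $y_\tau$. They lie in every $L^q$ by Jensen's inequality. Along a trajectory, $D^nF$ solves a linear equation whose homogeneous part is dissipative, since $\Sigma\ge0$. Its forcing consists of products of lower derivatives of $F$ with derivatives of $\zeta$. Induction on $n$ gives the claim for derivatives in $u$. Derivatives in $\tau$ reduce to these by (3.7) and (3.9). This justifies the differentiations and integrations by parts below.

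**Theorem 3.5 (Monotonicity formulas).** *For every $\mu$ and every $a$, the maps $F=F_{a,\tau}$ satisfy*
$$\frac d{d\tau}\|K\|^2=-2\|\dot F\|^2,\qquad \frac d{d\tau}\Big(\|D^2F\|^2+\|K\|^2+\|\dot F\|^2\Big)=-4\|\dot K\|^2.$$
*Consequently,*
$$\int_a^\infty\big(\|\dot F\|^2+\|\dot K\|^2\big)\,d\tau\le d,\qquad \|D^2F\|^2\le2d. \tag{3.10}$$
*In the original variables, the last bound reads $\int|\nabla^2\Phi_{s,t}|^2\,d\rho_s\le d\,t/s^2$.*

*Proof.* Since $K\in\mathcal H_\tau$ and $\zeta$ has conditional mean zero given $y_\tau$, equation (3.9) shows that $\dot F\perp\mathcal H_\tau$.

Next, for any smooth family $G_\tau$,
$$(\partial_\tau+\mathcal N)\big[G_\tau(y_\tau)\big]=(\partial_\tau G_\tau-\sigma^2\Delta G_\tau)(y_\tau).$$
So $\partial_\tau+\mathcal N$ preserves functions of $y_\tau$. It also annihilates $e^ax$. Since $F+e^ax$ is a function of $y_\tau$, both $(\partial_\tau+\mathcal N)F$ and $(\partial_\tau+\mathcal N)^2F$ lie in $\mathcal H_\tau$. Pairing them with $\dot F$ gives
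$$0=\|\dot F\|^2+\frac12\frac d{d\tau}\|DF\|^2,$$
$$0=\langle\dot F,\ddot F+2\mathcal N\dot F+\mathcal N^2F\rangle=\frac12\frac d{d\tau}\big(\|\dot F\|^2+\|\mathcal NF\|^2\big)+2\|D\dot F\|^2.$$
Now use the Gaussian identity $\|\mathcal NF\|^2=\|D^2F\|^2+\|DF\|^2$. At $\tau=a$ we have $D^2F=0$, $\|K\|^2=d$ and $\|\dot F\|^2=\|\zeta\|^2\le d$. This gives (3.10). ∎

### 3.3. Comparison of neighboring particles

We need to show that neighboring particles have the same directions of maximal expansion. For a general measure, the values of $\Sigma$ at neighboring points are not uniformly comparable. The next lemma replaces such a comparison.

Let $S=e^{-\mathcal N}$, so that
$$Sg(x,u)=\int g\big(x,e^{-1}u+\sqrt{1-e^{-2}}\,z\big)\,d\gamma(z).$$
This formula shows that $S\mathcal H_{\tau-1}\subset\mathcal H_\tau$.

**Lemma 3.6.** *If $\Gamma\in\mathcal H_{\tau-1}$ is a bounded matrix field with $D\Gamma\in L^2$, then*
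$$\|(S\Gamma)\zeta_\tau\|\le e\,\|\Gamma\zeta_{\tau-1}\|.$$

*Proof.* Let $D^*\Gamma=\Gamma u-\operatorname{div}_u\Gamma$, taken row by row. Since $\Gamma$ and its divergence are functions of $y_{\tau-1}$, we have $Q_{\tau-1}D^*\Gamma=\Gamma\zeta_{\tau-1}$. Likewise $Q_\tau D^*S\Gamma=(S\Gamma)\zeta_\tau$.

The operator $D^*$ raises the Hermite degree by one, so $D^*S=eSD^*$. Since $Q_\tau S$ vanishes on $\mathcal H_{\tau-1}$, we obtain
$$(S\Gamma)\zeta_\tau=e\,Q_\tau SD^*\Gamma=e\,Q_\tau S(\Gamma\zeta_{\tau-1}).$$
Both $Q_\tau$ and $S$ are contractions. ∎

Define
$$B_{a,\tau}=K_{a,\tau}^\top K_{a,\tau},\qquad A_\tau=B_{0,\tau},\qquad \varepsilon_a^2=\int_{a-1}^\infty\big(\|\dot F_{0,\tau}\|^2+\|\dot K_{0,\tau}\|^2\big)\,d\tau.$$
Then $0\le B_{a,\tau}\le I$, and $\varepsilon_a\to0$ as $a\to\infty$ by (3.10).

**Lemma 3.7.** *There is an absolute constant $C$ such that, for $1\le a\le\tau$,*
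$$\langle SA_\tau,\,I-B_{a,\tau}\rangle\le C\sqrt d\,\varepsilon_a.$$

*Proof.* Write $B_\tau=B_{a,\tau}$. By (3.9), $\dot B=-\Sigma B-B\Sigma-DB[\zeta]$, and the last term is orthogonal to $\mathcal H_\tau$. Hence, for bounded symmetric $\Gamma\in\mathcal H_\tau$,
$$\langle\dot B_\tau,\Gamma\rangle=-2\langle B_\tau\zeta_\tau,\Gamma\zeta_\tau\rangle,\qquad \|B_\tau\zeta_\tau\|\le\|\dot F_{a,\tau}\|. \tag{3.11}$$
Also $\|\dot B_\tau\|\le2\|\dot K_{a,\tau}\|$. The same relations hold for $A$, with $a$ replaced by $0$.

Consider $\Xi(\tau)=\langle SA_{\tau-1},B_\tau\rangle$. Its derivative is
$$\dot\Xi=\langle SA_{\tau-1},\dot B_\tau\rangle+\langle\dot A_{\tau-1},SB_\tau\rangle.$$
By (3.11) and Lemma 3.6, the first term has modulus at most $2e\|\dot F_{0,\tau-1}\|\,\|\dot F_{a,\tau}\|$.

For $\tau\ge a+2$, compare $SB_\tau$ in the second term with $SB_{\tau-2}\in\mathcal H_{\tau-1}$. The same two estimates give
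$$|\langle\dot A_{\tau-1},SB_\tau\rangle|\le2e\|\dot F_{0,\tau-1}\|\,\|\dot F_{a,\tau-2}\|+4\|\dot K_{0,\tau-1}\|\int_{\tau-2}^\tau\|\dot K_{a,s}\|\,ds.$$
For $a\le\tau\le a+2$, bound this term by $2\sqrt d\,\|\dot K_{0,\tau-1}\|$. The Cauchy–Schwarz inequality and (3.10) now yield
$$\int_a^\infty|\dot\Xi|\,d\tau\le C\sqrt d\,\varepsilon_a.$$

Since $B_a=I$, we have $\Xi(a)=\|K_{0,a-1}\|^2\ge\|K_{0,\tau-1}\|^2=\langle SA_{\tau-1},I\rangle$. Therefore
$$\langle SA_{\tau-1},I-B_\tau\rangle\le\Xi(a)-\Xi(\tau)\le C\sqrt d\,\varepsilon_a.$$
Finally, $\|A_\tau-A_{\tau-1}\|\le2\varepsilon_a$. ∎

The last lemma connects the reference space with the conditional laws $\eta_x$.

**Lemma 3.8.** *For $h\in L^2(\eta)$, put $h_\tau(x)=\int h(Y^\tau(x,u))\,d\gamma(u)$ and $h_\infty(x)=\int h\,d\eta_x$. Then $h_\tau\to h_\infty$ in $L^2(\mu)$.*

*Proof.* Both operations are contractions from $L^2(\eta)$ to $L^2(\mu)$. We may therefore assume that $h$ is a bounded Lipschitz function of the position at $\tau=0$. By (3.8), $\|x-Y^\tau_\infty\|\le2\sqrt d\,e^{-\tau}$. So for bounded Lipschitz $\psi$,
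$$|\langle\psi,h_\tau-h_\infty\rangle|\le Ce^{-\tau}\operatorname{Lip}\psi. \tag{3.12}$$
This proves weak convergence.

The function $h_\tau$ is $Ce^\tau$-Lipschitz. Applying (3.12) at time $\tau+s$ with $\psi=h_\tau$ gives
$$|\langle h_\tau,h_{\tau+s}-h_\infty\rangle|\le Ce^{-s}.$$
For fixed $s$, (3.10) shows that $\|h_{\tau+s}-h_\tau\|\le C\int_\tau^{\tau+s}\|\dot F_{0,\cdot}\|\to0$ as $\tau\to\infty$. Since $s$ is arbitrary, $\langle h_\tau,h_\tau-h_\infty\rangle\to0$. Together with weak convergence, this proves strong convergence. ∎

### 3.4. Proof of Theorems 3.3 and 3.4 for the heat equation

**Step 1: the dimension.** Along a trajectory $Y$, the matrix $K_{0,\tau}K_{0,\tau}^\top$ decreases to a limit. Let $\kappa(Y)$ be the rank of this limit and $c(Y)$ its least nonzero eigenvalue, with $c=1$ if $\kappa=0$.

By the chain rule, $K_{0,\tau}$ and $K_{a,\tau}$ differ by an invertible left factor that does not depend on $\tau$. So the limit of $K_{a,\tau}K_{a,\tau}^\top$ also has rank $\kappa$, and $\lim_\tau\operatorname{tr}B_{a,\tau}\le\kappa$. Choose $\tau_n\ge n$ so large that
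$$\mathbb E\operatorname{tr}B_{n,\tau_n}\le\mathbb E\kappa+1/n.$$
Here and below, the only requirement on $\tau_n$ is that it be large enough. It can thus be chosen in any prescribed set that is unbounded above.

Write $F_n=F_{n,\tau_n}$ and $B_n=B_{n,\tau_n}$. Let $\Pi_n$ be the orthogonal projection onto $\kappa(Y^{\tau_n})$ leading eigenvectors of $A_{\tau_n}$, chosen measurably. For every $c_0>0$ we have $\Pi_n\le A_{\tau_n}/c_0+\mathbf 1_{\{c<c_0\}}I$. Lemma 3.7 gives
$$0\le\langle S\Pi_n,I-B_n\rangle\le C\sqrt d\,\varepsilon_n/c_0+d\,\eta(c<c_0).$$
Hence $\langle S\Pi_n,I-B_n\rangle\to0$.

Let $u,u'$ be jointly Gaussian standard vectors with correlation $e^{-1}$, independent of $x$. Since $B_n^2\le B_n$,
$$\mathbb E|\Pi_n(x,u)-B_n(x,u')|^2\le2\langle S\Pi_n,I-B_n\rangle+\mathbb E\operatorname{tr}B_n-\mathbb E\kappa.$$
So the left side tends to zero. Conditioning on $(x,u')$ and on $(x,u)$ gives $\|B_n-S\Pi_n\|\to0$ and $\|\Pi_n-SB_n\|\to0$. Therefore $\|B_n-S^2B_n\|\to0$. The spectral gap of $\mathcal N$ now yields
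$$\|B_n-\bar B_n\|\to0,\qquad \|\Pi_n-\bar B_n\|\to0. \tag{3.13}$$

In particular, the variance in $u$ of $\operatorname{tr}\Pi_n=\kappa(Y^{\tau_n})$ tends to zero in $L^1(\mu)$. Apply Lemma 3.8 to $\kappa$ and $\kappa^2$. It shows that $\kappa$ is $\eta_x$-almost surely constant for almost every $x$. Call this constant $k(x)$. This proves Theorem 3.4(ii), and it shows that $\operatorname{tr}\bar B_n\to k$ in $L^2(\mu)$.

**Step 2: the blow-up is affine.** For two trajectories, put
$$\mathsf d(Y,Y')=\lim_{\tau\to\infty}e^\tau|Y_\tau-Y'_\tau|\in[0,\infty].$$
The expression under the limit is nondecreasing, because the maps $F_{a,\tau}(x,\cdot)$ are 1-Lipschitz.

Let $U_\tau(Y)=e^\tau(Y_\tau-Y_\infty)$, and let $\omega_\tau^x$ be its law under $\eta_x$. By (3.8), $\mathbb E|U_\tau|^2\le d$. Monotone convergence shows that $\mathsf d$ is finite $\eta_x\otimes\eta_x$-almost surely, for almost every $x$. Also
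$$\omega_a^x=F_{a,\tau}(x,\cdot)_\sharp\omega_\tau^x.$$

For fixed $a$, Lemma 3.8 shows that $F_{a,\tau}(x,\cdot)_\sharp\gamma$ converges weakly to $\omega_a^x$, in $\mu$-probability. Enlarge $\tau_n$ and pass to a subsequence. Then, for almost every $x$, the following hold:

- the bounded Lipschitz distance between $F_n(x,\cdot)_\sharp\gamma$ and $\omega^x_n$ tends to zero;
- the convergences (3.13) hold in $L^2(\gamma)$;
- $\operatorname{tr}\bar B_n(x)\to k(x)$.

By (3.8) and (3.10), the quantities
$$M_n(x)=\|F_n(x,\cdot)\|^2_{H^2(\gamma)}+\int|u|^2\,d\omega^x_{\tau_n}$$
have bounded means. Fatou's lemma gives, for almost every $x$, a subsequence along which $M_n(x)$ is bounded.

Fix such an $x$ and any such subsequence, and write $k=k(x)$. After refining the subsequence, $F_n(x,\cdot)$ converges to a 1-Lipschitz map $g$, locally uniformly and weakly in $H^2_{\rm loc}$. We may also assume that $\omega^x_{\tau_n}\to\omega$ weakly and $\bar B_n(x)\to\Pi$. By (3.13), $\Pi$ is an orthogonal projection of rank $k$. The gradients converge strongly in $L^2_{\rm loc}$, so
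$$Dg^\top Dg=\Pi,\qquad g=g\circ\Pi,\qquad \omega_n^x\to\omega':=g_\sharp\omega=g_\sharp\gamma.$$

Under $\omega\otimes\omega$, both $|u-u'|$ and $|g(u)-g(u')|$ have the law of $\mathsf d$ under $\eta_x\otimes\eta_x$. The second never exceeds the first, so they coincide on the support of $\omega$. On that support,
$$|u-u'|=|g(\Pi u)-g(\Pi u')|\le|\Pi(u-u')|.$$
Thus the support lies in an affine $k$-plane. Its isometric image under $g$ also lies in an affine $k$-plane, which we call $P$. Since $g_\sharp\gamma=g_\sharp\omega$, we conclude that $g(\mathbb R^d)\subset P$.

Now $g:\operatorname{ran}\Pi\to P$ is an $H^2_{\rm loc}$ map between spaces of equal dimension, with $\partial_ig\cdot\partial_jg=\delta_{ij}$. The tensor $\partial_{ij}g\cdot\partial_lg$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$, so it vanishes. The vectors $\partial_lg$ span the direction of $P$, and hence $g$ is affine. It follows that $\omega'$ is a standard Gaussian measure on $P$, centered at $g(0)$.

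**Step 3: the labels.** The measure $\eta_x$ is carried by a single class $G_x$ of the equivalence relation $\mathsf d<\infty$. All trajectories in $G_x$ start at $x$. The space $(G_x,\mathsf d)$ is complete, because $\mathsf d$ dominates the distance at $\tau=0$ and is lower semicontinuous with respect to it.

For each $Y\in G_x$, the sequence $U_n(Y)$ is bounded along our subsequence. Indeed, some $\mathsf d$-ball about $Y$ has measure greater than $1/2$, and the measures $\omega^x_n$ are tight. So every finite subset of $G_x$ embeds isometrically in $\mathbb R^d$.

Choose a finite subset of maximal affine dimension, and refine the subsequence so that $U_n$ converges on it. For any other $Y$, every cluster point of $U_n(Y)$ lies in the affine hull of these limits, by maximality. It also has prescribed distances to them, so it is unique. Hence $U_n$ converges pointwise to an isometric embedding $U:G_x\to\mathbb R^d$, and $U_\sharp\eta_x=\omega'$.

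The image of $U$ is closed and has full $\omega'$-measure, so it contains $P$. Identify $\operatorname{ran}\Pi$ with $\mathbb R^k$ and set
$$\mathcal T(x,\xi)=U^{-1}(g(\xi)).$$
This family satisfies (3.6), and the Lipschitz bound follows from the monotonicity in the definition of $\mathsf d$.

Two such families have closed images of full measure, and therefore the same image. They differ by an isometry of $\mathbb R^k$ that preserves $\gamma_k$, which is an orthogonal map. This proves Theorem 3.4(i). The conditions on the pair $(x,\mathcal T(x,\cdot))$ are Borel. Measurable selection therefore gives a family that is Borel outside a $\mu$-null set. This proves Theorem 3.3 for $V=J=0$.

**Step 4: smoothed data.** Let $\Delta_\tau(x)$ be the infimum in Theorem 3.4(iii), with $\sqrt{2s}=e^{-\tau}$. Along the subsequence of Step 3,
$$F_n(x,u)-U_n(\mathcal T(x,\Pi u))\to0\quad\text{for every }u.$$
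Both terms are 1-Lipschitz in $u$, so the convergence holds in $L^2(\gamma)$. Applying the contraction $F_{a,n}(x,\cdot)$, where $e^{-a}=\sqrt{2t}$, gives $\Delta_{\tau_n}(x)\to0$ along that subsequence.

Suppose that (iii) fails. We could then choose all $\tau_n$ so that $\mu(\Delta_{\tau_n}>\epsilon)>\epsilon$ for some $\epsilon>0$. By Markov's inequality, the events $\{\Delta_{\tau_n}>\epsilon,\ M_n\le M\}$ have measure at least $\epsilon/2$ when $M$ is large. They occur infinitely often on a set of positive measure. Applying Steps 2 and 3 along these occurrences gives a contradiction. ∎

### 3.5. Potentials and interactions

We now prove Theorem 3.3 under Assumption 1. We match each trajectory with a trajectory of the heat equation from the same $\mu$. A superscript $0$ marks the objects of the heat equation.

**Lemma 3.9.** *Under Assumption 1, every point of $\operatorname{supp}\mu$ is the center of an open ball $\mathcal O$ such that, for small $t$,*
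$$\nabla v_t\le\Big(\frac1{2t}+C\Big)I\ \text{ on }\mathcal O,\qquad \int_{\mathcal O}|v_t-v_t^0|\,\rho_t\le C,\qquad \lim_{t\to0}\int_{\mathcal O}|\rho_t-\rho^0_t|=0.$$

*Proof.* Fix $x_0\in\operatorname{supp}\mu$. Let $\widetilde V_t$ be $V+J*\rho_t$ multiplied by a smooth cutoff that equals one on $B(x_0,1)$. By (1.2) and the moment bounds, $\widetilde V$ and $\partial_t\widetilde V$ have bounded spatial derivatives of every order.

Let $\tilde\rho$ solve the linear Fokker–Planck equation with potential $\widetilde V$ and datum $\mu$. With $\varphi_t$ the heat kernel, the Feynman–Kac formula gives
$$\tilde\rho_t(y)=\int\varphi_t(y-x)\,b_t(x,y)\,d\mu(x),\qquad b_t(x,y)=e^{(\widetilde V_0(x)-\widetilde V_t(y))/2}\,\mathbb E\,e^{-\int_0^tq_s(\beta_s)\,ds}.$$
Here $q=\frac14|\nabla\widetilde V|^2-\frac12\Delta\widetilde V-\frac12\partial_t\widetilde V$, and $\beta$ is the corresponding Brownian bridge from $x$ to $y$. The bridge is affine in its endpoints. So $\log b_t$ has bounded spatial derivatives of every order, and $|\log b_t|\le C\min(1,t+|x-y|)$.

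It follows that $\tilde\rho_t\le C\rho^0_t$ and $\|\tilde\rho_t-\rho^0_t\|_{L^1}\to0$. Mixtures of log-convex functions are log-convex, so $\nabla^2\log\tilde\rho_t\ge-(\frac1{2t}+C)I$. Taking expectations in $x$ given $y_\tau=y$, we also have
$$\Big|\nabla\log\frac{\tilde\rho_t}{\rho^0_t}\Big|=\frac{\big|\mathbb E\nabla_yb_t+\operatorname{Cov}(b_t,x)/2t\big|}{\mathbb E\,b_t}\le C(1+\operatorname{tr}\Sigma_\tau).$$
Since $\mathbb E\operatorname{tr}\Sigma_\tau\le d$, the three claims hold for $\tilde\rho$.

It remains to compare $\rho$ with $\tilde\rho$. Let $\psi$ be a cutoff supported in $B(x_0,1)$ and equal to one on $B(x_0,3/4)$. Then $\psi(\rho-\tilde\rho)$ solves the linear equation with zero datum and a source $f+\nabla\cdot g$. The functions $f$ and $g$ are bounded in $L^1$ and vanish on $B(x_0,3/4)$. Duhamel's formula, with the kernel above started at time $s$, gives
$$\|\rho_t-\tilde\rho_t\|_{C^2(B(x_0,1/2))}\le Ce^{-c/t}.$$
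Because $x_0\in\operatorname{supp}\mu$, we have $\tilde\rho_t\ge c'e^{-c/(10t)}$ on a small ball $\mathcal O$ about $x_0$. The derivatives of $\tilde\rho_t$ are bounded by powers of $1/t$. Hence $\log\rho_t-\log\tilde\rho_t\to0$ in $C^2(\mathcal O)$, and the claims pass to $\rho$. ∎

*Proof of Theorem 3.3 under Assumption 1.* Countably many balls from Lemma 3.9 cover $\operatorname{supp}\mu$. So for $\eta$-almost every $X$,
$$\int_0^1s^{-1/2}|v_s-v^0_s|(X_s)\,ds<\infty.$$
Since $\Phi_{s,t}$ is $\sqrt{t/s}$-Lipschitz,
$$\Big|\frac d{ds}\Phi_{s,t}(X_s)\Big|\le\sqrt{t/s}\;|v_s-v_s^0|(X_s).$$
Therefore $(\iota X)_t=\lim_{s\to0}\Phi_{s,t}(X_s)$ exists. It is a heat trajectory, and
$$|X_t-(\iota X)_t|=o(\sqrt t). \tag{3.14}$$

For $\psi\in C_c(\mathcal O)$ and bounded continuous $\chi$, the last claim of Lemma 3.9 gives
$$\mathbb E_\eta\big[\psi(X_0)\chi((\iota X)_1)\big]=\lim_{s\to0}\int\psi\,(\chi\circ\Phi_{s,1})\,\rho_s=\mathbb E_{\eta^0}\big[\psi(X_0)\chi(X_1)\big].$$
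Thus $\iota_\sharp\eta_x=\eta^0_x$ for almost every $x$.

The map $\iota$ is injective. Indeed, if $\iota X=\iota X'$, then $|X_t-X'_t|=o(\sqrt t)$. But $e^{-Ct}|X_t-X_t'|/\sqrt t$ is nonincreasing for small $t$, by the first claim of Lemma 3.9. So $X=X'$.

Set $\mathcal T=\iota^{-1}\circ\mathcal T^0$. This map is Borel and is defined almost everywhere. By (3.14), it satisfies (3.6) with the same function $k$. ∎

## 4. Limits of parameterized flows

We can now describe the flow of maps that (1.1) is meant to approximate.

**Theorem 4.1.** *Let Assumption 1 hold, and let $T_{0\sharp}\lambda=\mu$.*

*(i) The exact curves starting at $T_0$ are precisely the curves*
$$T_t(z)=\mathcal T_t\big(T_0(z),\xi(z)\big),$$
*where $\xi$ is a measurable function whose conditional law given $T_0=x$ is $\gamma_{k(x)}$.*

*Now let $T^n$ be curves of maps with $T_0^n\to T_0$ in $L^p(\lambda)$ and $\delta(T^n)\to0$.*

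*(ii) The laws of the paths $t\mapsto T^n_t(z)$ converge weakly to $\eta$. If $k=0$ almost everywhere, then $T^n$ converges in $C([0,1];L^2(\lambda))$ to the unique exact curve starting at $T_0$.*

*(iii) Put $\mathcal E(t)=\mathbb E_\eta\big|X_t-\mathbb E[X_t\mid X_0]\big|^2$. For every $R\in L^2(\mu;\mathbb R^d)$,*
$$\lim_{n\to\infty}\|T^n_t-R\circ T_0\|^2\ge \mathcal E(t),\qquad \liminf_{t\to0}\frac{\mathcal E(t)}{2t}\ge\int k\,d\mu.$$
*If $\int k\,d\mu>0$, then $\mathcal E(t)>0$ for every $t\in(0,1]$. If in addition $T_0$ is injective, then $T^n_t$ has no convergent subsequence in $L^2(\lambda)$ for any such $t$.*

*Proof.* Write $\rho^n_t=T^n_{t\sharp}\lambda$. By (3.1), $W(\rho^n_t,\rho_t)\to0$ uniformly in $t$. Apply (3.2) with $\nu=\rho_s$, and let first $n\to\infty$ and then $s\uparrow t$. Together with lower semicontinuity, this gives $\mathcal F(\rho^n_t)\to\mathcal F(\rho_t)$ for each $t>0$. By (3.3) and (3.4),
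$$\lim_{n\to\infty}\int_t^1\|\partial_sT_s^n\|^2\,ds=\mathcal F(\rho_t)-\mathcal F(\rho_1)=\int_t^1\|v_s\|^2_{L^2(\rho_s)}\,ds.$$

The path laws are tight in $C([0,1];\mathbb R^d)$ by (3.3). Any limit has marginals $\rho_t$, and its mean kinetic energy on $[t,1]$ is at most the last integral. Its conditional mean velocity $\mathbb E[\frac d{ds}X_s\mid X_s]$ solves the continuity equation for $\rho_s$. Among such fields, $v_s$ is the unique one of least norm [1, Section 8.4]. Equality therefore holds in Jensen's inequality, so $\frac d{ds}X_s=v_s(X_s)$ almost surely. Hence the limit is $\eta$.

It follows that $(T_0,T^n_t)$ converges in law to $(X_0,X_t)$, with convergence of second moments. Approximating $R$ in $L^2(\mu)$ by bounded continuous maps gives
$$\|T^n_t-R\circ T_0\|^2\to\mathbb E_\eta|X_t-R(X_0)|^2. \tag{4.1}$$
If $k=0$, take $R=\mathcal T_t$. The curves $T^n$ are equicontinuous by (3.3), so the convergence is uniform in $t$.

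In general, the right side of (4.1) is at least $\mathcal E(t)$. Moreover
$$\mathcal E(t)=\frac12\int\!\!\iint|\mathcal T_t(x,\xi)-\mathcal T_t(x,\xi')|^2\,d\gamma_{k(x)}(\xi)\,d\gamma_{k(x)}(\xi')\,d\mu(x).$$
The lower bound as $t\to0$ follows from (3.6) and Fatou's lemma. Positivity holds because distinct trajectories do not meet at positive times. If $T_0$ is injective, every element of $L^2(\lambda;\mathbb R^d)$ has the form $R\circ T_0$. This proves (iii).

Finally, apply the convergence of path laws to a constant sequence. It shows that every exact curve has path law $\eta$. Conversely, a curve with path law $\eta$ is exact. Since $\mathcal T$ is a Borel injection that pushes $\mu(dx)\gamma_{k(x)}(d\xi)$ to $\eta$, this proves (i). It also gives the uniqueness in (ii). ∎

Sequences as in the theorem exist whenever $\lambda$ has no atoms. One approximates $T_0$ by maps whose laws have densities, for which $k=0$ by the next section, and applies (i).

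Part (i) shows that the identity initialization with $\lambda=\mu$ admits an exact curve if and only if $k=0$ almost everywhere. The reference measure $\lambda=\mu\otimes\gamma$ with $T_0(x,u)=x$ always admits one.

## 5. Examples

The next proposition determines $k$ for the usual kinds of initial data. Let
$$\dim_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}$$
be the lower local dimension. Part (i) uses the relation between Gaussian estimation error and dimension, in the spirit of [22].

**Proposition 5.1.** *Let $\mu$ be any probability measure.*

*(i) For almost every $x$, we have $k(x)\le d-\dim_\mu(x)$.*

*(ii) If $M$ is an embedded $j$-dimensional $C^{1,\alpha}$ submanifold with $0<\alpha\le1$, then $k\ge d-j$ almost everywhere on $M$.*

*Proof.* It suffices to consider the heat equation. We use the notation of Sections 3.2–3.4.

(i) Let $\beta>0$, and suppose that $E=\{k=l,\ \dim_\mu>\beta\}$ has positive measure. For $x\in E$ we have $\bar\phi_\tau(x)\le C(x)-\beta\tau$. By (3.7), $\frac d{d\tau}\bar\phi=-\overline{|\zeta|^2}$. Fatou's lemma gives
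$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\|\mathbf 1_E\zeta_s\|^2\,ds\ge\beta\mu(E).$$
The integrand is at most $d$, and $\|K_{0,\tau}\zeta_\tau\|^2$ is integrable by (3.10). So we can choose the times $\tau_n$ of Step 1 such that, with $\zeta_n=\zeta_{\tau_n}$,
$$\liminf_n\|\mathbf 1_E\zeta_n\|^2\ge\beta\mu(E),\qquad \|K_{0,\tau_n}\zeta_n\|\to0.$$

Since $A_{\tau_n}\ge c\,\Pi_n$ and $\zeta_n$ is bounded in $L^4$, we get $\|\Pi_n\zeta_n\|\to0$. Also $\|Q_\tau\mathbf 1_E\|\to0$, by approximation with Lipschitz functions of $x$. Now $\zeta_n$ has conditional mean zero and $u-\zeta_n\in\mathcal H_{\tau_n}$. Hence
$$\|\mathbf 1_E\zeta_n\|^2=\langle\mathbf 1_E\zeta_n,u\rangle+o(1)=\langle\mathbf 1_E\zeta_n,(I-\Pi_n)u\rangle+o(1).$$
By (3.13), $\|\mathbf 1_E(I-\Pi_n)u\|^2\to(d-l)\mu(E)$. The Cauchy–Schwarz inequality gives $\beta\le d-l$.

(ii) Locally, $M$ lies in the zero set of a compactly supported map $h\in C^{1,\alpha}(\mathbb R^d;\mathbb R^{d-j})$ whose derivative has full rank there. Put $Z_\tau=e^\tau h(Y_\tau)$. Taylor's formula gives
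$$|\dot Z_\tau|\le\mathbb E\big[e^\tau|h(x)|+Ce^{-\alpha\tau}|u|^{1+\alpha}\ \big|\ y_\tau=Y_\tau\big].$$
If $e^\tau|h(y_\tau)|\le R$, then $e^\tau|h(x)|\le R+C|u|$. The integral of $e^\tau|h(x)|$ over such times is at most $R+C|u|$. Thus, for every $R$,
$$\mathbb E\int_0^\infty|\dot Z_\tau|\,\mathbf 1_{\{|Z_\tau|\le R\}}\,d\tau<\infty.$$
So $Z_\tau$ converges almost surely to some $Z_\infty\in\mathbb R^{d-j}\cup\{\infty\}$.

For bounded continuous $\psi$ and $\chi\in C_c(\mathbb R^{d-j})$,
$$\mathbb E[\psi(X_0)\chi(Z_\infty)]=\lim_{\tau\to\infty}\mathbb E\big[\psi(y_\tau)\chi(e^\tau h(y_\tau))\big]=\mathbb E\big[\psi(x)\mathbf 1_{\{h(x)=0\}}\chi(\nabla h(x)u)\big].$$
Hence, for almost every $x$ in our piece of $M$, the variable $Z_\infty$ has a density on $\mathbb R^{d-j}$ under $\eta_x$. By (3.6), it is a Lipschitz function of $\xi\in\mathbb R^{k(x)}$. This forces $k(x)\ge d-j$. ∎

Because $k$ is an integer, these bounds determine it in each of the following cases.

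| Initial measure | $k$ |
|---|---|
| Any measure with a density, or more generally with $\dim_\mu>d-1$ almost everywhere | $0$ |
| A measure with a density on a $j$-dimensional $C^{1,\alpha}$ submanifold | $d-j$ |
| A Cantor measure of positive local dimension on a $C^{1,\alpha}$ curve | $d-1$ |
| An empirical measure | $d$ |

## 6. Discussion

We have shown that the particle dynamics (1.3) can split mass in only one way at typical points. A particle starting at $x$ draws $k(x)$ independent standard Gaussian variables at time zero and then moves deterministically. For the heat equation this holds for every initial measure. It also applies to probability flows and rectified flows with an independent Gaussian source, which are rescalings of the heat flow [21]. For PWGF, the result identifies the additional randomness that the reference measure must carry.

Several questions remain open. Theorem 4.1 gives no rate for the convergence of maps, and it does not say which networks achieve a small residual. For a general measure we characterize $k$ through the linearized flow, and we have no formula for it in terms of $\mu$ alone. Finally, the proof uses linear diffusion through the operator $\mathcal N$. It does not cover the porous medium equation, where one may ask whether Barenblatt profiles take the place of Gaussians.
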